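# Lower Bounds for Convex Cuts in the Subgradient Extragradient Method on Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subgradient extragradient method replaces one projection onto the feasible set by a projection onto a half-space. On a Hadamard manifold this half-space need not be convex, and we study how much it must be enlarged to become convex. Let $\delta(R)$ be the radius of the largest concentric ball in the closed convex hull of a half-ball of radius $R$. On a symmetric Hadamard manifold, $\delta(R)$ is identically zero, of order $\min\{R^3,1\}$, or of order $\min\{R^3,R\}$, and we determine which case holds for each normal direction. If the manifold is irreducible of rank at least two, then $\delta(R)\ge0.24R$ for all large $R$. For positive definite matrices and a traceless unit normal of operator norm at most $\varepsilon$, we prove $\liminf_{R\to\infty}\delta(R)/R\ge1-30\varepsilon^{1/3}$. Thus, in high dimension, the hull of half of a large ball can contain a concentric ball of almost the full radius. We apply these results to the algorithm of Ma and Wang, run with arbitrary closed convex sets containing its half-spaces. On an irreducible symmetric Hadamard manifold of nonconstant curvature, no infinite run converges to a solution at which the vector field is nonzero.

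## 1. Introduction

Let $C$ be a nonempty closed convex subset of a finite-dimensional Hadamard manifold $M$, and let $A$ be a vector field. Write $\log_x=\exp_x^{-1}$. The variational inequality problem (VIP) of Németh [1] asks for $p\in C$ with

$$\langle Ap,\log_px\rangle\ge0\qquad\forall x\in C.\tag{1}$$

In Hilbert space, Censor, Gibali and Reich [2] showed that the second projection of the extragradient method can be taken onto a half-space supporting $C$. On $M$, the half-space with unit normal $v\in T_yM$ is

$$H(y,v)=\{x\in M:\langle v,\log_yx\rangle\le0\}.$$

In 2023, Ma and Wang [3] proposed a viscosity version of this method for pseudomonotone fields, with an emphasis on symmetric Hadamard manifolds. They list the cheap second projection among its advantages. As printed, however, their set $T_n$ is the intersection of the half-space with $C$, and this equals $C$. If the intersection is dropped, the convexity lemma they invoke covers only constant curvature. This raises the question of whether some other convex set can serve as the half-space.

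Half-spaces are convex in constant curvature and on surfaces; see Ferreira et al. [4] and the recent treatment of Louzeiro et al. [5]. Kristály et al. [6] showed that several related convexity assumptions force flatness. Lytchak and Petrunin [7] found strong restrictions on convex sets in generic manifolds.

Convex hulls have also been studied at large scales. In pinched negative curvature, the hull of a quasiconvex set stays within bounded distance of it, by work of Anderson [8] and Bowditch [9]. Ancona [10] and Borbély [11] showed that this can fail without a lower curvature bound. The closest earlier work in higher rank is that of Kleiner and Leeb [12]; see also Quint [13]. Kleiner and Leeb show that an irreducible symmetric Hadamard manifold of rank at least two has no proper nonempty closed convex subset invariant under a Zariski dense group. The qualitative fact that a half-space can have hull $M$ belongs to this circle of ideas. We know of no earlier estimates for bounded half-balls in higher rank.

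We give such estimates. Theorem 1 treats small half-balls on any Hadamard manifold, and Theorem 2 finds the order of the enlargement at every scale on symmetric ones. Theorem 3 shows that the trivial upper bound is asymptotically attained by positive definite matrices. Theorems 4 and 5 give the consequences for the algorithm.

## 2. Preliminaries

Convexity is always geodesic. We write $B(y,R)$ for the closed ball, $P_K$ for the metric projection, and $P_{x,y}$ for parallel transport from $y$ to $x$. The curvature tensor $\mathcal R$ has the sign for which $\langle\mathcal R(a,b)b,a\rangle$ is the sectional curvature of an orthonormal pair.

**Definition 1.** For a unit vector $v\in T_yM$, the *half-ball* is $D(y,v,R)=H(y,v)\cap B(y,R)$. Let $K_R$ be its closed convex hull. The *overshoot* is

$$\delta(R)=\max\{s\ge0:B(y,s)\subset K_R\}.$$

The function $\delta$ is nondecreasing, and $\delta(R)\le R$.

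**Lemma 1** (see [14]). *Let $K\subset M$ be nonempty, closed and convex. Then $P_K$ is nonexpansive and $d(\cdot,K)$ is convex. A point $q\in K$ equals $P_Ku$ if and only if $\langle\log_qu,\log_qx\rangle\le0$ for all $x\in K$.*

By projecting exterior points and passing to the limit, we see that each boundary point $x$ of $K$ has a unit vector $e$ with $K\subset H(x,e)$.

**Lemma 2.**

(i) *Let $K$ be closed and convex, and let $0\le\eta<s$. If every point at distance $s$ from $y$ is within $\eta$ of $K$, then $B(y,s-\eta)\subset K$.*

(ii) *If $D(y,v,R)$ is not convex, then $\delta(R)>0$.*

**Proof.** (i) Suppose $x\in B(y,s-\eta)\setminus K$. Prolong the geodesic from $P_Kx$ through $x$ to a point $x'$ at distance $s$ from $y$. Lemma 1 gives $P_Kx'=P_Kx$. Hence $d(x',K)>d(x',x)\ge\eta$, a contradiction.

(ii) If $\delta(R)=0$, then $K_R\subset H(y,e)$ for some unit $e$. Since $K_R$ contains the half-ball, $e=v$. Thus $K_R=D(y,v,R)$. □

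**Lemma 3** ([9], Section 2.5). *Suppose that the curvature of $M$ lies between two negative constants. Let $S$ be a closed set such that all geodesic segments with endpoints in $S$ lie within a fixed distance of $S$. Then the convex hull of $S$ lies within a bounded distance of $S$.*

A symmetric Hadamard manifold is a product of one Euclidean factor, possibly trivial, and irreducible factors of noncompact type. Let $G_y$ be the compact group of isometries fixing $y$. A *flat subspace* will mean the tangent space at $y$ of a maximal flat through $y$.

**Lemma 4** (see [15]). *Let $M$ be symmetric, and let $\mathfrak a$ be a flat subspace.*

(i) *We have $G_y\mathfrak a=T_yM$, and $\exp_y$ is isometric on $\mathfrak a$. The space $\mathfrak a$ is a sum of flat subspaces of the factors.*

(ii) *The roots of a non-Euclidean factor, viewed as vectors, form an irreducible, possibly nonreduced, root system spanning its part of $\mathfrak a$. There is an orthogonal decomposition $T_yM=\mathfrak a\oplus\bigoplus_{\beta>0}\mathfrak p_\beta$ compatible with the factors.*

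(iii) *For $0\ne X\in\mathfrak p_\beta$, the submanifold $\exp_y(\mathfrak a\oplus\mathbb RX)$ is totally geodesic. It is the product of the Euclidean space $\mathfrak a\cap\beta^\perp$ and a hyperbolic plane tangent to $\beta$ and $X$. The rotations of this plane about $y$, acting trivially on $\mathfrak a\cap\beta^\perp$, extend to a one-parameter subgroup of $G_y$. In particular, $(\mathfrak a\cap\beta^\perp)\oplus\mathbb RX$ is a flat subspace.*

(iv) *If a subspace $V\subset T_yM$ satisfies $\mathcal R(V,V)V\subset V$, then $\exp_yV$ is totally geodesic.*

## 3. Main Results

We study the iteration of [3] with a general second set $T_n$, which we call a *cut*.

> **Algorithm 1.** Choose $x_1\in M$ and $\gamma,\xi,\mu\in(0,1)$.
>
> **Step 1.** Put $u_n=\exp_{x_n}(-\lambda_nAx_n)$ and $y_n=P_Cu_n$. Here $\lambda_n$ is the largest number in $\{\gamma,\gamma\xi,\gamma\xi^2,\dots\}$ for which $\lambda_n\|P_{y_n,x_n}Ax_n-Ay_n\|\le\mu d(x_n,y_n)$. Stop if $x_n=y_n$.
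>
> **Step 2.** Put $w_n=\exp_{x_n}(-\lambda_nP_{x_n,y_n}Ay_n)$ and $z_n=P_{T_n}w_n$.
>
> **Step 3.** Put $x_{n+1}=\exp_{z_n}(\alpha_n\log_{z_n}f(x_n))$.

Fix a bound $R\in(0,\infty]$ on the diameter of $C$. If $u_n\ne y_n$, let $v_n$ be the direction of $\log_{y_n}u_n$ and put $D_n=D(y_n,v_n,R)$. Otherwise put $D_n=B(y_n,R)$. In both cases $C\subset D_n$. We assume:

- **(A1)** $A$ is pseudomonotone and $L$-Lipschitz on $M$, $f$ is a contraction, and $\alpha_n\in(0,1)$ tends to zero.
- **(A2)** $T_n$ is closed and convex and contains $D_{m(n)}\cap\dots\cap D_n$, where $m(n)\le n$ and $m(n)\to\infty$.

The Lipschitz condition gives $\min\{\gamma,\mu\xi/L\}\le\lambda_n\le\gamma$.

**Remark 1.** Suppose we know only that $C$ is closed and convex, has diameter at most $R$, and satisfies $P_Cu_n=y_n$. Every segment $[y_n,x]$ with $x\in D_n$ is consistent with this information. A convex cut guaranteed to contain $C$ must therefore satisfy (A2) with $m(n)=n$. The general form of (A2) also allows earlier half-spaces to be used, provided that each is eventually discarded.

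We first estimate the overshoot for small radii. Put

$$\tau=\max\{\langle\mathcal R(a,b)b,v\rangle:\ a,b\perp v,\ \|a\|,\|b\|\le1\}.$$

**Theorem 1.** *On any Hadamard manifold, for fixed $(y,v)$ and $R\to0$,*

$$\frac{\sqrt3-1}{9}\,\tau R^3-O(R^4)\le\delta(R)\le\frac13\,\tau R^3+O(R^4).$$

**Proof.** Use normal coordinates at $y$ and put $\ell(x)=\langle v,x\rangle$. In these coordinates, geodesics satisfy

$$\ddot x=-\tfrac23\mathcal R(x,\dot x)\dot x+O(\|x\|^2\|\dot x\|^2).\tag{2}$$

*Step 1. The upper bound.* Put $\kappa=\frac23\tau R+\Lambda R^2$, with a constant $\Lambda$ to be chosen. Take $R$ so small that $\kappa\le(\tau+1)R$. The implied constants below are then independent of $\Lambda$. Define

$$F=\ell+\tfrac\kappa2d^2(y,\cdot),\qquad E=\{x\in B(y,R):F(x)\le\kappa R^2/2\}.$$

The set $E$ contains the half-ball. We claim that it is convex.

Otherwise, along some unit-speed geodesic with endpoints in $E$, the function $F$ has an interior maximum at a point $x\notin E$. There $\ell(x)>0$. By (2) and the bound at the endpoints, $\ell(x)=O(R^3)$. The equation $F'=0$ gives $\langle v,\dot x\rangle=O(R^2)$.

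Replacing $x$ and $\dot x$ in (2) by their projections onto $v^\perp$, we obtain $\ell''\ge-\frac23\tau R-O(R^2)$. Since $(d^2(y,\cdot)/2)''\ge1$, a large $\Lambda$ gives $F''>0$. This contradicts maximality.

Thus $K_R\subset E$. Since $\exp_y(\delta(R)v)\in K_R$, we get $\delta(R)\le\kappa R^2/2$.

*Step 2. A point of $K_R$ above the hyperplane.* We may assume $\tau>0$. A maximizing pair $a,b$ is then orthonormal. Join the two points $R(a/\sqrt3\pm\sqrt{2/3}\,b)$ of the half-ball by a geodesic parametrized on $[-1,1]$. By (2), it differs from the straight segment by $O(R^3)$ in $C^1$, and

$$\ell''=-\frac{4\tau R^3}{9\sqrt3}+O(R^4).$$

Its midpoint is therefore $x'+hv$, where

$$x'\perp v,\qquad\|x'\|=\frac R{\sqrt3}+O(R^3),\qquad h=\frac{2\tau R^3}{9\sqrt3}+O(R^4).$$

*Step 3. The lower bound.* Write $\delta=\delta(R)$. Let $\exp_y(\delta e)$, with $\|e\|=1$, be a boundary point of $K_R$ nearest to $y$. If $\delta>0$, the supporting normal there is radial. If $\delta=0$, choose $e$ to be a supporting normal.

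For $p\in K_R$, the function $\phi(t)=\frac12d^2(\exp_y(te),p)$ satisfies $\phi'(\delta)\ge0$. Also $\phi''\le1+O(R^2)$ on $[0,\delta]$. Hence

$$\langle e,\log_yp\rangle=-\phi'(0)\le(1+O(R^2))\delta.\tag{3}$$

Applying (3) to the half-ball and using $\delta=O(R^3)$ gives $e=v+O(R^2)$. The vector $Rhv/(R+\|x'\|)$ is a convex combination of $x'+hv$ and $-Rx'/\|x'\|$, so it also satisfies the linear inequality (3). It follows that $\delta\ge h/(1+1/\sqrt3)-O(R^4)$, as claimed. □

Now let $M$ be symmetric. For large radii we use the set

$$Q=\Big\{w\in T_yM:\ \limsup_{k\to\mathrm{id},\ R\to\infty}\frac{d(k\exp_y(Rw),K_R)}R=0\Big\},$$

where $k$ ranges over $G_y$. Letting $k$ vary is what allows part (iii) of the next lemma to be iterated.

**Lemma 5.** *Let $\mathfrak a$ be any flat subspace.*

(i) *$Q$ contains every $w$ with $\|w\|\le1$ and $\langle v,w\rangle<0$.*

(ii) *$Q\cap\mathfrak a$ is closed and convex.*

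(iii) *If $\mathfrak b\subset\mathfrak a$ is spanned by roots, then orthogonal projection onto $\mathfrak a\cap\mathfrak b^\perp$ maps $Q\cap\mathfrak a$ into itself.*

(iv) *If $Q$ contains every vector of length $c>0$, then $\liminf_{R\to\infty}\delta(R)/R\ge c$.*

**Proof.** Part (i) holds because $\langle v,kw\rangle<0$ for $k$ near the identity. For (ii), the function $w\mapsto d(k\exp_y(Rw),K_R)/R$ is convex and $1$-Lipschitz on $\mathfrak a$. The upper limit has the same properties.

For (iii), first let $\mathfrak b=\mathbb R\beta$. Take $w\in Q\cap\mathfrak a$ with projection $w_0$, and fix $\eta>0$. There is an open neighborhood $U$ of the identity such that, for all large $R$,

$$d(k\exp_y(Rw),K_R)\le\eta R\qquad\forall k\in U.$$

Choose a rotation $k_\varphi\in U$ from Lemma 4(iii), with angle $0<\varphi<\pi$. For $k$ near the identity, both $k$ and $kk_\varphi$ lie in $U$.

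In a plane of curvature $-1$, take two points at distance $s$ from $y$ that subtend the angle $\varphi$. Their midpoint is at distance $\operatorname{artanh}(\cos(\varphi/2)\tanh s)$ from $y$, which is bounded in $s$. Consequently, the midpoint of $k\exp_y(Rw)$ and $kk_\varphi\exp_y(Rw)$ lies within a constant $b$ of $k\exp_y(Rw_0)$, where $b$ is independent of $k$ and $R$. By convexity of the distance function,

$$d(k\exp_y(Rw_0),K_R)\le\eta R+b.$$

Since $\eta$ is arbitrary, $w_0\in Q$.

For general $\mathfrak b$, consider the point of least norm in $Q\cap(w+\mathfrak b)$. Projection along any root in $\mathfrak b$ preserves this set and does not increase norms, so it fixes that point. The point is therefore orthogonal to $\mathfrak b$, and it is the required projection.

For (iv), we claim that

$$\sup_{\|w\|=c}d(\exp_y(Rw),K_R)=o(R).$$

Take $R_j\to\infty$ and $w_j=k_ja_j$, with $k_j\in G_y$, $a_j\in\mathfrak a$ and $\|a_j\|=c$. Along a subsequence, $k_j\to k$ and $a_j\to a$. The point $\exp_y(R_jw_j)$ is within $R_j\|a_j-a\|$ of $k_j\exp_y(R_ja)$. The latter is within $o(R_j)$ of $K_{R_j}$, because $ka\in Q$. This proves the claim, and Lemma 2(i) finishes the proof. □

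**Lemma 6.** *Let $e$ be a unit vector in the span of an irreducible root system of rank $r\ge2$. There is a subspace $\mathfrak b$ spanned by roots such that the projection of $e$ onto $\mathfrak b$ has squared length in $[1/13,3/4]$.*

**Proof.** Normalize all roots to unit length. Let $\alpha$ be a root maximizing $s=\langle e,\alpha\rangle$. If $s^2\in[1/13,3/4]$, take $\mathfrak b=\mathbb R\alpha$.

*Case 1: $s^2<1/13$.* The Dynkin diagram is a tree, so there are at least $r/2$ pairwise orthogonal simple roots. The Weyl group acts irreducibly, so the mean of $\langle e,\beta\rangle^2$ over any orbit of roots is $1/r$. Hence some image of this orthogonal family satisfies $\sum\langle e,\beta\rangle^2\ge1/2$. Add its members one at a time. The first partial sum reaching $1/13$ is less than $2/13$.

*Case 2: $s^2>3/4$.* By irreducibility, some root $\beta$ makes an angle $\psi\in\{30^\circ,45^\circ,60^\circ\}$ with $\alpha$. So does the root $\beta'=2\cos\psi\,\alpha-\beta$. Label them so that $\langle e,\beta\rangle\ge\langle e,\beta'\rangle$.

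If $\psi=60^\circ$, then $s/2\le\langle e,\beta\rangle\le\sqrt3/2$, because $e$ is within $30^\circ$ of $\alpha$. Take $\mathfrak b=\mathbb R\beta$.

Otherwise, maximality of $s$ gives $(\sqrt2-1)s\le\langle e,\beta'\rangle\le s\cos\psi\le\sqrt3/2$. Take $\mathfrak b=\mathbb R\beta'$. □

Put

$$c(t)=\sqrt{\frac{t(1-t)}{1+3t}},\qquad0<t<1.$$

Then $c(t)\ge\sqrt{3/52}>0.24$ on $[1/13,3/4]$. Below, $\asymp$ denotes two-sided bounds for all $R>0$, with positive constants depending on $M$ and $v$.

**Theorem 2.** *Let $M$ be a symmetric Hadamard manifold, and let $v\in T_yM$ be a unit vector.*

(i) *If $v$ is tangent to the Euclidean factor or to a real hyperbolic factor, then $\delta\equiv0$.*

(ii) *If $v$ is tangent to a rank-one factor of nonconstant curvature, then $\delta(R)\asymp\min\{R^3,1\}$.*

(iii) *In all other cases, $\delta(R)\asymp\min\{R^3,R\}$. In particular, $M$ is the only closed convex set containing $H(y,v)$.*

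*Moreover, if $v$ is tangent to an irreducible factor of rank at least two, then*

$$\liminf_{R\to\infty}\frac{\delta(R)}R\ge\sqrt{\frac3{52}}.\tag{4}$$

**Proof.** *Step 1. We prove (4).* Fix a flat subspace $\mathfrak a$. We first find a unit vector $e\in\mathfrak a$, tangent to the given factor, such that $Q$ contains the unit ball of $\mathfrak a\cap e^\perp$.

If $v$ has a nonzero projection onto $\mathfrak a$, take its direction and use Lemma 5(i),(ii). Otherwise, $v$ has a nonzero component $X$ in some $\mathfrak p_\beta$ of that factor. The preceding argument, applied to the flat subspace $(\mathfrak a\cap\beta^\perp)\oplus\mathbb RX$, shows that $e=\beta/\|\beta\|$ works.

Choose $\mathfrak b$ by Lemma 6. Write

$$e=\sqrt t\,e_1+\sqrt{1-t}\,e_2,$$

with unit vectors $e_1\in\mathfrak b$ and $e_2\perp\mathfrak b$, and with $t\in[1/13,3/4]$. The unit vector $u=-\sqrt{1-t}\,e_1+\sqrt t\,e_2$ is orthogonal to $e$, so $\pm u\in Q$. By Lemma 5(iii), $Q$ contains

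$$\pm\sqrt t\,e_2=\pm\big(\sqrt{t(1-t)}\,e+tu\big).$$

Let $N$ be the support function of $Q\cap\mathfrak a$ at a unit vector $se+w$, where $w\perp e$. Then

$$N\ge\|w\|,\qquad N\ge\sqrt{t(1-t)}\,|s|-t\|w\|.$$

It follows that

$$1=s^2+\|w\|^2\le N^2\Big(\frac{(1+t)^2}{t(1-t)}+1\Big)=\frac{N^2}{c(t)^2}.$$

Thus $Q\cap\mathfrak a$ contains the ball of radius $\sqrt{3/52}$ in $\mathfrak a$. Since $\mathfrak a$ was arbitrary, Lemma 5(iv) gives (4).

*Step 2. Suppose that $v$ is tangent to no single factor.* Write $M=M_1\times M_2$ and $v=(v_1,v_2)$, where $M_1$ is irreducible and non-Euclidean and both components are nonzero. Put $s_i=\|v_i\|$ and $\hat v_i=v_i/s_i$.

If $\|w_2\|<s_1$, then $(-s_2\hat v_1,w_2)\in Q$ by Lemma 5(i). Projection along the roots of $M_1$ gives $(0,w_2)\in Q$. By Lemma 5(ii), this also holds when $\|w_2\|=s_1$.

If $\|w_1\|<s_2$, then $(w_1,-s_1\hat v_2)\in Q$. This vector shares a flat subspace with $(0,s_1\hat v_2)$, so their midpoint $(w_1/2,0)$ lies in $Q$.

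By Lemma 5(ii), $Q$ therefore contains every $(w_1,w_2)$ with $2\|w_1\|/s_2+\|w_2\|/s_1\le1$. This region contains the ball of radius $(4/s_2^2+1/s_1^2)^{-1/2}=c(s_1^2)$. Hence

$$\liminf_{R\to\infty}\frac{\delta(R)}R\ge c(\|v_1\|^2).\tag{5}$$

*Step 3. We prove (i) and (iii).* Suppose $\tau=0$. Polarization shows that $\langle\mathcal R(a,b)b',v\rangle$ is alternating in $a,b,b'\in v^\perp$. By the Bianchi identity, it vanishes. Lemma 4(iv) then makes the boundary $\exp_y(v^\perp)$ of $H(y,v)$ totally geodesic. A geodesic meeting this boundary twice lies in it. Hence $H(y,v)$ is convex and $\delta\equiv0$.

In case (i), $\tau=0$, which proves the assertion. In case (iii), Steps 1 and 2 give linear growth at infinity, so $\tau>0$. Theorem 1, monotonicity of $\delta$ and the bound $\delta(R)\le R$ complete this case.

*Step 4. We prove (ii).* Work in the given factor. After scaling, for each unit vector $b$ the operator $\mathcal R(\cdot,b)b$ has exactly the eigenvalues $-1$ and $-4$ on $b^\perp$. By continuity, some unit $b\perp v$ spans with $v$ a plane of curvature $-2$. Then $v$ is not an eigenvector of the symmetric operator $\mathcal R(\cdot,b)b$. Hence $\tau>0$.

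The half-space of this factor is a union of rays from the base point. Since triangles are uniformly thin, Lemma 3 applies to it. Taking the product with the other factors, we see that the hull of $H(y,v)$ lies within a bounded distance of $H(y,v)$. Since $d(\exp_y(sv),H(y,v))=s$ for $s\ge0$, the function $\delta$ is bounded. Theorem 1 and monotonicity finish the proof. □

Let $\mathcal P_n$ be the manifold of real positive definite $n\times n$ matrices with the affine-invariant metric, and take $y=I$. Tangent vectors are symmetric matrices with the Frobenius norm. A flat subspace consists of the matrices diagonal in a given orthonormal basis. Lemma 5(iii) now says that *replacing any collection of eigenvalues by their mean preserves membership in $Q$*.

Repeated averaging can almost exchange two long blocks of entries. This is the known principle of counter-current heat exchange; see Mishchenko and Pshenichka [16]. We include a proof.

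**Lemma 7.** *For each $m\ge1$ there is $\theta\in[0,(2m)^{-1/2}]$ with the following property. Two blocks of $m$ entries, with constant values $a$ and $b$, can be transformed by finitely many averagings into blocks with constant values $\theta a+(1-\theta)b$ and $(1-\theta)a+\theta b$.*

**Proof.** It suffices to treat $(a,b)=(1,0)$. In lexicographic order of $(i,j)$, average entry $i$ of the first block with entry $j$ of the second. The resulting common values satisfy

$$s_{i,j}=\tfrac12(s_{i,j-1}+s_{i-1,j}),\qquad s_{i,0}=1,\quad s_{0,j}=0.$$

Thus $s_{i,j}$ is the probability that a fair coin shows $j$ heads before $i$ tails. Let $T$ count the tails before the $m$-th head. It has mean $m$ and variance $2m$. The final sum of the first block is

$$\sum_{i=1}^m\Pr(T<i)=\mathbb E(m-T)_+=\tfrac12\mathbb E|T-m|\le\sqrt{m/2}.$$

Now average within each block. The total sum is preserved throughout, which gives the assertion. □

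**Theorem 3.** *Let $M=\mathcal P_n$ and $y=I$. Suppose that the unit normal satisfies $\|v\|_{\rm op}\le\varepsilon$ and $|\operatorname{tr}v|\le\varepsilon\sqrt n$. Then*

$$\liminf_{R\to\infty}\frac{\delta(R)}R\ge1-30\varepsilon^{1/3}.$$

*For even $n$ and $v=n^{-1/2}\operatorname{diag}(I_{n/2},-I_{n/2})$, this bound is $1-30n^{-1/6}$.*

**Proof.** We may assume $\varepsilon^{1/3}<1/30$. Put $q=\lfloor\varepsilon^{-1/3}\rfloor\ge30$. Then $\varepsilon\le q^{-3}$ and $n\ge\varepsilon^{-2}\ge q^6$.

Fix any orthonormal basis, and identify diagonal matrices with vectors. For each unit $w\in\mathbb R^n$, we shall find a diagonal $a\in Q$ with

$$\langle a,w\rangle\ge1-29/q.\tag{6}$$

By Lemma 5(ii), $Q$ then contains the ball of radius $1-29/q$ in every flat subspace. Since $29/q\le30\varepsilon^{1/3}$, Lemma 5(iv) gives the theorem.

*Step 1. We group the entries of $w$ into blocks.* Set aside all indices with $|w_i|>q^{-3/2}$. Set aside fewer than $q^2$ more, so that the remaining set $S$ has size $N$ divisible by $q^2$. Then $n-N\le2q^3$ and $N\ge n/2$.

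Order $S$ by the value of $w_i$ and cut it into consecutive blocks of size $q^2$. Let $E$ be the space of vectors constant on each block and arbitrary outside $S$. Let $\tilde w$ be the orthogonal projection of $w$ onto $E$. The oscillations of $w$ on the blocks sum to at most $2q^{-3/2}$. Therefore

$$\|w-\tilde w\|^2\le\frac{q^2}4(2q^{-3/2})^2=\frac1q,\qquad\|\tilde w\|^2\ge1-\frac1q.$$

*Step 2. We rearrange the blocks.* Number the blocks cyclically. Each reflection $j\mapsto s-j$ of the labels defines an isometric involution of $E$ that fixes the entries outside $S$. Averaging over $s$, we find one such involution $\sigma$ for which $b=\sigma\tilde w$ satisfies

$$\begin{aligned}\langle v,b\rangle&\le\sum_{i\notin S}v_{ii}w_i+\frac1N\Big(\sum_{i\in S}v_{ii}\Big)\Big(\sum_{i\in S}w_i\Big)\\&\le\varepsilon\sqrt{2q^3}+\frac{\varepsilon\sqrt n+2q^3\varepsilon}{\sqrt N}\le2q^{-3/2}.\end{aligned}$$

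*Step 3. We move into the half-space.* Each block contributes at most $1/q$ to $\|b\|^2$. Distribute the blocks among $q$ groups, always adding to the group with the smallest contribution so far. Each group then contributes at most $2/q$.

Every row of $v$ has norm at most $\varepsilon$. Hence the entries of $v$ outside $S\times S$ have squared norm at most $4q^3\varepsilon^2\le1/2$. Some ordered pair of groups, possibly equal, therefore indexes entries of squared norm at least $1/(2q^2)$.

Let $J$ be the union of these groups. Let $v_J$ and $b_J$ be the restrictions to $J\times J$ and $J$, extended by zero. Then

$$\|v_J\|\ge\frac1{\sqrt2\,q},\qquad\|b_J\|\le2q^{-1/2}.$$

Consequently,

$$\langle v,b-b_J\rangle\le2q^{-3/2}+2q^{-1/2}\|v_J\|<5q^{-1/2}\|v_J\|.$$

Put

$$X=b-b_J-5q^{-1/2}\frac{v_J}{\|v_J\|},\qquad\kappa=\sqrt{1+25/q}.$$

Then $\langle v,X\rangle<0$ and $\|X\|\le\kappa$, so $X/\kappa\in Q$.

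Diagonalize the $J\times J$ block of $X$ and average its eigenvalues. The block becomes scalar, so the result $b'$ is diagonal in the original basis. We have $b'/\kappa\in Q$, $b'\in E$ and $\|b'\|\le\kappa$. The vector $b'$ agrees with $b$ outside $J$, and its restriction to $J$ has norm at most $5q^{-1/2}$. Hence

$$\langle b',b\rangle\ge\|b\|^2-\|b_J\|^2-5q^{-1/2}\|b_J\|\ge1-15/q.$$

*Step 4. We undo the rearrangement.* Apply Lemma 7 with $m=q^2$ to each pair of blocks exchanged by $\sigma$. This gives

$$a=\frac{(1-\theta)\sigma b'+\theta b'}\kappa\in Q,\qquad0\le\theta\le\frac1{\sqrt2\,q}.$$

Since $a\in E$,

$$\langle a,w\rangle=\langle a,\tilde w\rangle\ge\frac{\langle b',b\rangle}\kappa-2\theta\ge\Big(1-\frac{15}q\Big)\Big(1-\frac{25}{2q}\Big)-\frac{\sqrt2}q\ge1-\frac{29}q.$$

This is (6). □

We now return to the algorithm.

**Theorem 4.** *Let $M$ be any Hadamard manifold, and assume (A1) and (A2). Let $p$ solve (1) with $Ap\ne0$, and put $v=-Ap/\|Ap\|$. If $D(p,v,R)$ is not convex, then no infinite sequence $\{x_n\}$ generated by Algorithm 1 converges to $p$.*

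**Proof.** If $R=\infty$, replace it by a finite radius at which the half-ball is not convex. The inclusion in (A2) persists. By Lemma 2(ii), the overshoot $\delta$ of $D(p,v,R)$ is positive.

Choose a finite set $S$ of points $x$ with $d(p,x)<R$ and $\langle v,\log_px\rangle<0$, such that $S$ is $\delta/2$-dense in the half-ball. Let $K$ be its closed convex hull. The closed $\delta/2$-neighborhood of $K$ is convex and contains the half-ball, so it contains $B(p,\delta)$. Lemma 2(i) gives $B(p,\delta/2)\subset K$.

Suppose $x_n\to p$. By Lemma 1, $P_C\exp_p(-\lambda Ap)=p$ for every $\lambda>0$. The steps $\lambda_n$ stay in a compact subinterval of $(0,\infty)$, so $y_n\to p$ and $v_n\to v$. Hence $S\subset D_n$ for all large $n$. By (A2),

$$B(p,\delta/2)\subset T_n\quad\text{for all large }n.$$

In particular, $d(z_n,p)\le d(w_n,p)$ for large $n$, so $\{z_n\}$ is bounded. Thus $d(x_{n+1},z_n)=\alpha_nd(z_n,f(x_n))\to0$, and $z_n\to p$.

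Eventually $z_n$ is an interior point of $T_n$, which forces $z_n=w_n$. But $d(x_n,w_n)=\lambda_n\|Ay_n\|$ stays bounded away from zero. This is a contradiction. □

Theorems 2 and 4 give the following.

**Corollary 1.** *Assume (A1) and (A2). If $M$ is irreducible and symmetric with nonconstant curvature, then no infinite run of Algorithm 1 converges to a solution $p$ with $Ap\ne0$. On $\mathcal P_n$ with $n\ge3$, the same holds whenever $Ap$ is not a scalar multiple of the matrix $p$.*

**Remark 2.**

1. Corollary 1 holds for every problem, starting point and choice of parameters satisfying its assumptions. Small steps do not help, and neither does a small diameter bound.
2. The constant in (4) is independent of the dimension, the rank and the normal. Theorem 3 shows that no universal upper bound $\delta(R)\le cR$ with $c<1$ is possible, although its numerical estimate is informative only for very large $n$.
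3. The results concern cuts satisfying (A2). They do not address the choice $T_n=C$ or projection onto the nonconvex half-space itself.

## 4. Application to Constrained Convex Minimization

The overshoot also measures how far the iterates can be carried from the feasible set. Let $M$ be symmetric, let $v\in T_yM$ be a unit vector, and put $\omega(t)=\exp_y(tv)$. For finite $R$, consider the problem

$$\min_{x\in C}g(x),\qquad C=B(\omega(-R/2),R/2),\qquad g(x)=\lim_{t\to\infty}\big(d(x,\omega(t))-t\big).$$

The Busemann function $g$ is smooth and convex. Its Hessian is bounded because the curvature is bounded. Thus $A=\nabla g$ is monotone and Lipschitz on $M$. The set $C$ has diameter $R$, and $y$ is the unique minimizer.

**Theorem 5.** *Apply Algorithm 1 to this problem under (A1) and (A2), with $f\equiv y$ and $x_1=\omega(t_1)$ for any $t_1>0$. Then some iterate satisfies*

$$d(x_n,C)>\delta(R)-\gamma.$$

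*If the cuts contain the full half-spaces and $v$ is as in Theorem 2(iii), then $d(x_n,C)\to\infty$.*

**Proof.** Define $t_{n+1}=(1-\alpha_n)(t_n+\gamma)>0$. Fix $s>0$. For all large $n$, the inequality $t_n\le s$ implies $t_{n+1}\ge t_n+\gamma/2$, and $t_n\ge s$ implies $t_{n+1}\ge s$. Hence $t_n\to\infty$.

Suppose $x_j=\omega(t_j)$ for all $j\le n$. Along $\omega$, the field $A=-\omega'$ is parallel. Therefore $\lambda_j=\gamma$, $y_j=y$ and $D_j=D(y,v,R)$ for $j\le n$. It follows that $w_n=\omega(t_n+\gamma)$ and $T_n\supset K_R$.

If $t_n+\gamma\le\delta(R)$, then $z_n=w_n$ and $x_{n+1}=\omega(t_{n+1})$. At the first index where this inequality fails, $d(x_n,C)=t_n>\delta(R)-\gamma$.

Under the last hypothesis of the theorem, $T_n=M$ at every step. Then $x_n=\omega(t_n)$ for all $n$. □

## 5. An Example with an Exact Constant

The lower bound (5) is attained on the following manifolds, which include $\mathcal P_2$ up to scaling.

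**Example 1.** Let $M=\mathbb H^m\times\mathbb R$ with $m\ge2$, and let $y=(o,0)$. Take $v=(ae,b)$, where $e$ is a unit vector, $a,b>0$ and $a^2+b^2=1$. Then

$$\lim_{R\to\infty}\frac{\delta(R)}R=\frac{ab}{\sqrt{4a^2+b^2}}.$$

The largest value is $1/3$, attained at $a^2=1/3$.

By (5), only the upper bound needs proof. For a point $(x,h)$, let $r=d(o,x)$, and let $\varphi$ be the angle between $\log_ox$ and $e$. The half-ball is given by

$$ar\cos\varphi+bh\le0,\qquad r^2+h^2\le R^2.$$

In particular, $h\le aR$ on it.

Let $Z\subset\mathbb H^m$ be the closed half-space containing $o$ whose boundary meets the ray in direction $e$ orthogonally at distance $s$. It contains every ray from $o$ with $\varphi\ge\varphi_s$, where $\varphi_s\to0$ as $s\to\infty$. Consider the convex function

$$F(x,h)=h+\frac{2a}b\,d(x,Z).$$

At points of the half-ball with $\varphi\ge\varphi_s$, we have $F\le aR$. At its other points, with $\Lambda=2a^2/b+b$,

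$$F\le h+\frac{2a}br=\Lambda(ar+bh)+a(br-ah)\le\Lambda R(1-\cos\varphi_s)+aR.$$

By convexity, the last bound holds on all of $K_R$.

On the flat half-plane $\varphi=0$, we have $F\ge h+2a(r-s)/b$. Maximizing over its intersection with $B(y,\delta(R))$ gives

$$\delta(R)\sqrt{1+4a^2/b^2}-\frac{2as}b\le aR+\Lambda R(1-\cos\varphi_s).$$

Divide by $R$, let $R\to\infty$, and then let $s\to\infty$. This proves the upper bound.

## 6. Conclusions

We determined the order of the overshoot for every half-ball in a symmetric Hadamard manifold. In irreducible spaces of rank at least two, it eventually exceeds a universal fraction of the radius. For suitable normals in spaces of positive definite matrices, this fraction tends to one with the dimension. On irreducible symmetric spaces of nonconstant curvature, the half-space step intended in [3] cannot be repaired by passing to convex supersets, even with bounded memory. Apart from Example 1, we have not determined the exact asymptotic slope in the case of linear growth. We do not claim that the constant $\sqrt{3/52}$ or the exponent $1/3$ is optimal.
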